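# On the exceptional set in the Berry-Esséen bound of frequency polygons for ϕ-mixing samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the frequency polygon of a strictly stationary ϕ-mixing sample with a bounded continuous density $f$ and bin width $b_n\asymp n^{-\beta}$, $0<\beta<1$. If no mixing rate is assumed, the normal approximation of the centered and standardized estimator at a given point can be arbitrarily slow. We show that it can be slow at only a few points. For $0<a\le(1-\beta)/2$, the points of $\{f>0\}$ at which the Berry-Esséen distance is not $O(n^{-a})$ form a set of Hausdorff dimension at most $\min\{1,2a/\beta\}$. For each such sequence of bin widths, one ϕ-mixing sequence attains this bound for all these $a$. In particular, at almost every point of $\{f>0\}$ the distance is $O((nb_n)^{-1/2})$ if $\beta>1/2$, and $O(b_n^{1/2}n^{\epsilon})$ for every $\epsilon>0$ if $\beta\le1/2$. Neither exponent can be improved.

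**MSC:** 60F05; 62G07; 60G10; 28A80

**Keywords:** Berry-Esséen bound; ϕ-mixing; frequency polygons; exceptional set; Hausdorff dimension

## 1 Introduction

We begin with the dependence condition. For a sequence $\{X_i,i\ge1\}$, write $\mathcal F_j^k=\sigma(X_i,j\le i\le k)$ and

$$\phi(n)=\sup_{k\ge1}\ \sup_{A\in\mathcal F_1^k,\ P(A)>0,\ B\in\mathcal F_{k+n}^\infty}|P(B|A)-P(B)|.\tag{1.1}$$

The sequence is ϕ-mixing when $\phi(n)\to0$, a notion that goes back to Dobrushin [1].

Next we recall the estimator. Let the $X_i$ have density $f$, and let $b_n$ be a bin width. Write $x=(k_0-\frac12+\theta)b_n$, with $k_0$ an integer and $0\le\theta<1$. The frequency polygon joins the midpoints of the tops of the histogram bars:

$$\widehat f_n(x)=\frac1{nb_n}\sum_{i=1}^ng_{n,x}(X_i),\qquad g_{n,x}=(1-\theta)\mathbf 1_{[(k_0-1)b_n,k_0b_n)}+\theta\mathbf 1_{[k_0b_n,(k_0+1)b_n)}.\tag{1.2}$$

With $\sigma_n^2(x)=\operatorname{Var}\widehat f_n(x)$ and $\Phi$ the standard normal distribution function, its Berry-Esséen distance is

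$$\Delta_n(x)=\sup_u\big|P\big(\widehat f_n(x)-E\widehat f_n(x)\le u\sigma_n(x)\big)-\Phi(u)\big|.\tag{1.3}$$

Scott [2] studied this estimator for independent data, and Carbon et al. [3] for weakly dependent data. Its asymptotic normality under conditions on the mixing rate is due to Carbon et al. [4] and El Machkouri [5]. The work closest to ours is that of Huang and Xing [6]. They bound $\Delta_n(x)$ at a fixed point when $\phi(n)=O(n^{-\rho})$ with $\rho$ sufficiently large, in particular $\rho>4$. For bin width $n^{-1/5}$ their rate approaches $n^{-1/6}$ as $\rho\to\infty$. Yang and Hu [7] obtained a similar rate for kernel estimators. For sums of a fixed bounded stationary sequence, Rio [8] proved the rate $n^{-1/2}$ under $\sum k\phi(k)<\infty$. More recently, Williams and Hafouta [9] treated general statistics under polynomial ϕ-mixing, and Jirak [10] found a sharp summability condition in terms of physical dependence. All these bounds derive the speed of approximation from the speed at which dependence decays.

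A frequency polygon, however, is a whole curve, and all its bins are filled by one sample. This suggests a different question: *at how many points can a single ϕ-mixing sample spoil the normal approximation?* To our knowledge it has not been asked before. For bin widths of polynomial order, on a compact interval where $f>0$, we show that an excess error $\delta$ can occur in at most $\delta^{-2}n^{o(1)}$ bins, however slowly $\phi(n)$ tends to zero. This gives polynomial Berry-Esséen rates at almost every point of $\{f>0\}$, with no mixing rate and no joint densities. It also gives the largest possible dimension of the exceptional set.

The reason is that (1.1) controls all bins jointly, in total variation and given any past. If the past moved each of $K$ bins by $\delta$ standard deviations, a statistic pooling these bins would move by about $\delta\sqrt K$ standard deviations. Mixing prevents this number from being large.

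Below, $C$ and $c$ are positive constants that may change from line to line. Section 2 states the results, and Section 3 proves them.

## 2 Main results

We use the following assumptions. The last one is needed only for Theorem 2.2.

(A1) The density $f$ is continuous and bounded by some $M$.

(A2) The sequence $\{X_i\}$ is strictly stationary and ϕ-mixing.

(A3) $b_n\asymp n^{-\beta}$ for some $0<\beta<1$.

(A4) The pairs $(X_1,X_{1+j})$, $j\ge1$, have densities bounded uniformly in $j$.

Put

$$\Lambda_n=\exp\Big\{9\sum_{0\le k\le\log_2n}\phi^{1/2}(2^k)\Big\},\qquad R_n=\Lambda_n^2\log^3n.$$

Since $\phi(n)\to0$, we always have $R_n=n^{o(1)}$.

**Theorem 2.1** *Assume* (A1)-(A3), *and let $J$ be a compact interval on which $f>0$. There are constants $C_0,C,N_0$ such that, for all $N\ge N_0$ and $\delta>0$, the set*

$$\mathcal B_N(\delta)=\big\{x\in J:\ \Delta_n(x)>C_0(nb_n)^{-1/2}+\delta\ \text{ for some }n\in[N/2,N]\big\}$$

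*can be covered by at most $C\delta^{-2}R_N^2$ intervals of length $Cb_N$. Moreover, for $n\ge N_0$,*

$$\Big(\int_J\Delta_n^2(x)\,dx\Big)^{1/2}\le C\big\{(nb_n)^{-1/2}+b_n^{1/2}R_n\big\}.\tag{2.1}$$

Define the exceptional sets

$$\mathcal E(a)=\big\{x:\ f(x)>0,\ \limsup_{n\to\infty}n^a\Delta_n(x)=\infty\big\}.$$

**Corollary 2.1** *Under* (A1)-(A3),

$$\dim_H\mathcal E(a)\le\min\{1,2a/\beta\},\qquad0<a\le(1-\beta)/2.\tag{2.2}$$

*In particular, for almost every $x$ with $f(x)>0$,*

$$\Delta_n(x)=\begin{cases}O\big((nb_n)^{-1/2}\big),&\beta>1/2,\\ O\big(b_n^{1/2}n^\epsilon\big)\ \text{ for every }\epsilon>0,&\beta\le1/2.\end{cases}\tag{2.3}$$

The variance $\sigma_n^2(x)$ depends on the unknown joint laws. Let $\Delta_n^*(x)$ be defined by (1.3) with $\sigma_n^2(x)$ replaced by its value for independent data, $n^{-1}b_n^{-2}\operatorname{Var}g_{n,x}(X_1)$.

**Theorem 2.2** *Under* (A1)-(A4), *Theorem* 2.1 *and Corollary* 2.1 *also hold with $\Delta_n^*$ in place of $\Delta_n$.*

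The next theorem shows that the exponents are sharp.

**Theorem 2.3** *Assume* (A3). *Let $f$ be an even density that satisfies* (A1) *and equals $1/3$ on $[-1,1]$, and let $0<\omega_n\to0$. There is a sequence with marginal density $f$, satisfying* (A2) *and* (A4), *such that:*

(i) *$\dim_H\mathcal E(a)=\min\{1,2a/\beta\}$ for every $0<a\le(1-\beta)/2$;*

(ii) *if $\beta<1/2$, then $\limsup_n\Delta_n(x)/(\omega_nb_n^{1/2})=\infty$ for almost every $x\in[0,1]$;*

(iii) *$\limsup_n\Delta_n(1/3)/\omega_n=\infty$.*

*The same statements hold for $\Delta_n^*$.*

**Remark 2.1** The order $(nb_n)^{-1/2}$ cannot be improved even for independent data. In that case, if $f(x)>0$, the standardized estimator $T$ has skewness $\gamma_n\asymp(nb_n)^{-1/2}$. Taylor's formula gives $E\sin(sT)=-\frac16s^3e^{-s^2/2}\gamma_n+O(\gamma_n^2)$ on $[1,2]$, so $\Delta_n(x)\ge c\gamma_n$ for large $n$ by Lemma 3.6 below. Together with (ii), this shows that the best almost-everywhere exponent over all sequences satisfying (A1) and (A2) is $\min\{\beta,1-\beta\}/2$.

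**Remark 2.2** By (iii), no rate is valid at every point. By (2.2), some polynomial rate holds at each point of $\{f>0\}$ outside a set of dimension zero. For $1/3<\beta<2/3$, the rate in (2.3) is faster than $n^{-1/6}$, although no mixing rate is assumed. For $\beta=1/5$ it is nearly $n^{-1/10}$. This is slower than the rate obtained in [6] under fast mixing, and (ii) shows that it is the true rate when that assumption is dropped.

## 3 Proofs

Write $S_{s,\ell}(g)=\sum_{i=s+1}^{s+\ell}g(X_i)$. The $\sigma$-field $\mathcal F_1^0$ is trivial. Conditioning events always have positive probability, and $\|\cdot\|_B$ is the $L^2$ norm under $P(\cdot|B)$.

We use two elementary facts. First,

$$\sup_u|\Phi(u\sqrt y)-\Phi(u)|\le C|y-1|,\qquad y\ge0.\tag{3.1}$$

Second, for complex numbers $w_1,\dots,w_K$,

$$\sum_{k\in\mathcal K}|w_k|\le a|\mathcal K|^{1/2}\ \text{ for all }\mathcal K\subset\{1,\dots,K\}\quad\Longrightarrow\quad\sum_{k=1}^K|w_k|^2\le a^2(1+\log K),\tag{3.2}$$

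because the $j$th largest $|w_k|$ is at most $aj^{-1/2}$.

Lemmas 3.1-3.5 assume (A2) and give the upper bounds. The first is a stopping-time argument of a kind familiar for ϕ-mixing sequences; compare Peligrad [11].

**Lemma 3.1** *If $\ell P(X_1\in A)\le1$, then for all $s\ge0$, $B\in\mathcal F_1^s$ and $y\ge0$,*

$$P\big(S_{s,\ell}(\mathbf 1_A)\ge y\,\big|\,B\big)\le Ce^{-cy},$$

*with constants depending only on $\phi$.*

*Proof* Fix $m$ with $\phi(m)\le1/4$, and suppose first that $\ell P(X_1\in A)\le1/4$. Let $\tau_0=s$. For $j\ge1$, let $\tau_j$ be the time of the $jm$th visit to $A$ during $(s,s+\ell]$, or $\infty$ if there is none.

On $\{\tau_j=t\}$, the event $\tau_{j+1}<\infty$ requires a visit during $[t+m,s+\ell]$. Given $B\cap\{\tau_j=t\}\in\mathcal F_1^t$, such a visit has probability at most $1/4+\phi(m)\le1/2$. Hence $P(\tau_j<\infty|B)\le2^{-j}$.

In general, either $P(X_1\in A)>1/4$ and $\ell\le3$, or the time interval splits into at most eight intervals of the kind just treated. □

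The next lemma is a variance bound for functions with bounded differences. The concentration inequalities of [12-14] need summable coefficients to give the scale $\sqrt\ell$. We use instead the doubling argument that Ibragimov [15] applied to sums.

**Lemma 3.2** *Let $Y_i$ be a fixed measurable function of $X_i$, with values in a finite set $\mathcal Y$ containing $0$. Suppose $P(Y_1\ne0)\le p'$, where $p'>0$. Let $F:\mathcal Y^\ell\to\mathbb C$ change by at most $1$ when one coordinate is changed. Then $\xi=F(Y_{s+1},\dots,Y_{s+\ell})$ satisfies*

$$\|\xi-E\xi\|_B\le C\Lambda_\ell\sqrt{1+\ell p'}$$

*for all $s\ge0$ and $B\in\mathcal F_1^s$, with $C$ depending only on $\phi$.*

*Proof* Let $D(\ell)$ and $D'(\ell)$ be the suprema of $\|\xi-E\xi\|_B$ and $|E(\xi|B)-E\xi|$ over all such $F,s,B$. Both are finite, and $D$ is nondecreasing. Put $\ell_0=\max\{1,\lfloor1/p'\rfloor\}$. Since $|\xi-F(0,\dots,0)|$ is at most the number of nonzero coordinates, Lemma 3.1 gives $D(\ell_0)\le C$.

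Fix $m\ge1$, and obtain $\xi'$ from $\xi$ by setting the first $\min\{m-1,\ell\}$ coordinates equal to $0$. Then $|\xi-\xi'|\le m$. The law $\nu$ of $\xi'$ and its law $\nu_B$ given $B$ satisfy $\int d|\nu_B-\nu|\le2\phi(m)$. By the Cauchy-Schwarz inequality,

$$|E(\xi'|B)-E\xi'|^2\le2\phi(m)\int|y-E\xi'|^2\,d(\nu_B+\nu)\le4\phi(m)D^2(\ell).$$

Therefore

$$D'(\ell)\le2m+2\phi^{1/2}(m)D(\ell).\tag{3.3}$$

Now let $\xi=F(U,U')$, where $U$ and $U'$ are consecutive blocks of length $\ell$. Put $G(u)=EF(u,U')$ and $R=\xi-G(U)$. Let $\bar R$ be the conditional expectation of $R$ given $U$ under $P(\cdot|B)$. Conditioning on the events $B\cap\{U=u\}\in\mathcal F_1^{s+\ell}$ gives $\|R\|_B\le D(\ell)$ and $|\bar R|\le D'(\ell)$. Taking for $B$ the whole space gives $|ER|\le D'(\ell)$. In the decomposition

$$\xi-E\xi=(R-\bar R)+\big(G(U)-EG(U)\big)+(\bar R-ER),$$

the first two terms are orthogonal under $P(\cdot|B)$. Each has norm at most $D(\ell)$, because $G$ also has differences bounded by $1$. So, by (3.3),

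$$D(2\ell)\le\sqrt2D(\ell)+2D'(\ell)\le\sqrt2\big(1+3\phi^{1/2}(m)\big)D(\ell)+4m.$$

Apply this with $\ell=2^i\ell_0$ and $m=m_i=2^{\lfloor i/3\rfloor}$. Since $\sum m_i2^{-i/2}<\infty$,

$$D(2^j\ell_0)\le C2^{j/2}\prod_{0\le i<j}\big(1+3\phi^{1/2}(m_i)\big).$$

Take the least $j\ge0$ with $2^j\ell_0\ge\ell$. Then $2^j\le1+4\ell p'$, and the product is at most $\Lambda_\ell$. □

For the next three lemmas fix $0<\kappa\le1$ and $0<p\le\kappa/2$. Let $L$ be the power of two with $\kappa/4<Lp\le\kappa/2$, and let $N\ge\max\{L,3\}$. Let $\mathcal G$ be the class of simple functions $g:\mathbb R\to[0,1]$ with

$$P(g(X_1)\ne0)\le p,\qquad Eg^2(X_1)\ge\kappa p.$$

Call $g_1,\dots,g_K\in\mathcal G$ a *disjoint family* if $K\le N$ and the sets $\{g_k\ne0\}$ are disjoint. Constants may now depend on $\kappa$ as well as on $\phi$. We measure the influence of the past on $g$ by

$$\varepsilon(g)=\max_{1\le\ell\le N}\ \sup_h\ \frac{\big\|E\big[h(S_{N,\ell}(g))\,\big|\,g(X_1),\dots,g(X_N)\big]-Eh(S_{N,\ell}(g))\big\|_2}{\sqrt{1+\ell p}},$$

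where $h:\mathbb R\to\mathbb C$ ranges over the 1-Lipschitz functions. There is no gap between past and future in this definition. The following Bessel-type inequality is the main step.

**Lemma 3.3** *Let $g_1,\dots,g_K$ be a disjoint family. For 1-Lipschitz functions $h_k$, integers $\ell_k\le\ell\le N$ and $B\in\mathcal F_1^s$,*

$$\sum_{k=1}^K\big|E\big[h_k(S_{s,\ell_k}(g_k))\,\big|\,B\big]-Eh_k(S_{s,\ell_k}(g_k))\big|\le C\Lambda_N\sqrt{1+K\ell p}.\tag{3.4}$$

*Consequently,*

$$\sum_{k=1}^K\varepsilon^2(g_k)\le C\Lambda_N^2\log^2N.\tag{3.5}$$

*Proof* The vector $Y_i=(g_1(X_i),\dots,g_K(X_i))$ has at most one nonzero entry, and $P(Y_i\ne0)\le Kp$. For suitable constants $c_k$ of modulus one, the left side of (3.4) equals $E(\xi|B)-E\xi$, where $\xi=\sum_kc_kh_k(S_{s,\ell_k}(g_k))$. Changing one $Y_i$ changes at most two of the sums $S_{s,\ell_k}(g_k)$, each by at most $1$. Lemma 3.2, applied to $\xi/2$, proves (3.4).

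For (3.5), choose any $\ell_k\le N$ and $h_k$. Sort the indices into $O(\log N)$ classes according to $2^{j-1}<\ell_k\le2^j$. Fix a class, put $\ell=\min\{2^j,N\}$, and let $B$ be an atom of $\sigma(Y_1,\dots,Y_N)$. Let $w_k$ be the differences in (3.4) with $s=N$. Since (3.4) applies to every subfamily, (3.2) shows that the sum of $|w_k|^2$ over the class is at most $C\Lambda_N^2(1+\ell p)\log N$.

Now average over the atoms. Conditioning on the smaller $\sigma$-field in the definition of $\varepsilon(g_k)$ does not increase the $L^2$ norm, and $1+\ell p\le2(1+\ell_kp)$. Summing over the classes and taking suprema gives (3.5). □

For $g\in\mathcal G$, let $V(\ell)=\operatorname{Var}S_{0,\ell}(g)$ and $v_n=nV(L)/L$.

**Lemma 3.4** *Let $g\in\mathcal G$, $\vartheta=\Lambda_N\varepsilon(g)$ and $L\le n\le N$. Then $v_n\asymp np$, and*

$$|V(n)/v_n-1|\le C\{(np)^{-1}+\vartheta\log N\},\tag{3.6}$$

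$$\sup_u\big|P\big(S_{0,n}(g)-ES_{0,n}(g)\le u\big)-\Phi(u/\sqrt{v_n})\big|\le C\{(np)^{-1/2}+\vartheta\log^2N\}.\tag{3.7}$$

*Proof* Let $\psi_\ell$ be the characteristic function of $S_{0,\ell}(g)-ES_{0,\ell}(g)$. Since $g\ge0$,

$$V(L)\ge LEg^2(X_1)-\big(LEg(X_1)\big)^2\ge\kappa Lp-(Lp)^2\ge\kappa^2/8.$$

By Lemma 3.1, the third moments of $S_{0,\ell}(g)$, $\ell\le L$, are bounded by $C$. Hence $V(L)\asymp1$ and $v_n\asymp np$. There is also a constant $0<t_0\le1$ such that $|\psi_L(t)|\le e^{-ct^2}$ for $|t|\le t_0$.

Let $a,\ell\le N$. Lemma 3.2 gives $V(a)\le C\Lambda_N^2(1+ap)$, and the standard deviation of $e^{\mathrm itS_{0,a}(g)}$ is at most $\min\{1,|t|\sqrt{V(a)}\}$. By stationarity, two consecutive sums of lengths $a$ and $\ell$ have the law of $(S_{N-a,a}(g),S_{N,\ell}(g))$. The Cauchy-Schwarz inequality and the definition of $\varepsilon(g)$, with $h(y)=y$ and $h(y)=e^{\mathrm ity}/|t|$, give

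$$|V(a+\ell)-V(a)-V(\ell)|\le C\vartheta\sqrt{(1+ap)(1+\ell p)},\tag{3.8}$$

$$|\psi_{a+\ell}(t)-\psi_a(t)\psi_\ell(t)|\le C\vartheta\min\{1,|t|\sqrt{1+ap}\}\,|t|\sqrt{1+\ell p}.\tag{3.9}$$

For $rL\le N$ put $e_r=|\psi_{rL}(t)-\psi_L^r(t)|$. Then $e_1=0$, and by (3.9), $e_r\le e_{\lceil r/2\rceil}+e_{\lfloor r/2\rfloor}+C\vartheta t^2r$ for $r\ge2$. Induction, and the same argument with (3.8), yield

$$e_r\le C\vartheta t^2r\log N,\qquad|V(rL)-rV(L)|\le C\vartheta r\log N.\tag{3.10}$$

Let $0<|t|\le t_0$ and $k=\lceil t^{-2}\rceil$, so that $1\le t^2k\le2$. If $r>k$, apply (3.9) with $a=(r-k)L$ and $\ell=kL$, and apply (3.10) to $e_k$. This gives $e_r\le e^{-c}e_{r-k}+C\vartheta\log N$. Iterating, and using (3.10) again, we obtain for all $r\le N/L$

$$e_r\le C\vartheta\min\{1,t^2r\}\log N.$$

Write $n=rL+m$ with $0\le m<L$, so that $r\asymp np$. One more use of (3.8) and (3.9) proves (3.6) and

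$$|\psi_n(t)-\psi_L^r(t)\psi_m(t)|\le C\vartheta\min\{1,t^2r\}\log N,\qquad|t|\le t_0.$$

The product $\psi_L^r\psi_m$ is the characteristic function of a sum of independent centered variables. Its variance is $v=rV(L)+V(m)\asymp r$, and the third absolute moments add up to $O(r)$. After $t_0$ is decreased if necessary, the classical estimate in Petrov [16, Chapter V] gives

$$|\psi_L^r(t)\psi_m(t)-e^{-vt^2/2}|\le Cr|t|^3e^{-vt^2/3},\qquad|t|\le t_0.$$

By Esséen's smoothing inequality, the Kolmogorov distance between the centered sum and $N(0,v)$ is at most

$$C\int_0^{t_0}|\psi_n(t)-e^{-vt^2/2}|\frac{dt}t+\frac C{t_0\sqrt v}\le C\{r^{-1/2}+\vartheta\log^2N\}.$$

Since $|v-v_n|\le C$, (3.7) follows from (3.1). □

To compare $v_n$ with the variance for independent data, put $\zeta(g)=|V(L)/L-V(1)|/p$.

**Lemma 3.5** *Let $g_1,\dots,g_K$ be a disjoint family with $Eg_k(X_1)g_k(X_{1+j})\le C_1p^2$ for all $k$ and all $j\ge1$. Then*

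$$\sum_{k=1}^K\zeta^2(g_k)\le C\Lambda_N^2\log^5N,$$

*where $C$ may also depend on $C_1$.*

*Proof* By (3.2), it suffices to prove $\sum_k\zeta(g_k)\le C\sqrt K\Lambda_N\log^2N$ for every such family. Let $\ell_1\ge1$ be the least power of two with $\ell_1\ge L/\sqrt K$. For each $g_k$, the hypothesis gives

$$|V(\ell_1)/\ell_1-V(1)|\le C(\ell_1-1)p^2\le Cp/\sqrt K.\tag{3.11}$$

Now let $\ell_1\le\ell<L$. For the function $g_k$,

$$\frac{V(2\ell)}{2\ell}-\frac{V(\ell)}\ell=\frac1\ell E\big[S_{0,\ell}(g_k)w_k\big],\qquad w_k=E\big[S_{\ell,\ell}(g_k)\,\big|\,Y_1,\dots,Y_\ell\big]-ES_{\ell,\ell}(g_k),$$

with $Y_i$ as in the proof of Lemma 3.3. On each atom of $\sigma(Y_1,\dots,Y_\ell)$, apply (3.4) only to the indices with $S_{0,\ell}(g_k)>0$. Their number $K'$ satisfies $EK'\le K\ell p$. Lemma 3.1 and a union bound give $\|\max_kS_{0,\ell}(g_k)\|_2\le C\log N$. Therefore

$$\sum_k\big|E[S_{0,\ell}(g_k)w_k]\big|\le C\Lambda_NE\Big[\max_kS_{0,\ell}(g_k)\sqrt{1+K'\ell p}\Big]\le C\Lambda_N\sqrt{1+K\ell^2p^2}\,\log N.$$

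Since $\ell p\ge c/\sqrt K$, the right side is at most $C\sqrt K\ell p\Lambda_N\log N$. Divide by $\ell p$, sum over the powers of two in $[\ell_1,L)$, and use (3.11). □

We turn to the lemmas for the lower bounds.

**Lemma 3.6** *Suppose that $E\sin(sT)\ge\eta$ for all $s\in[1,2]$, or that $E\sin(sT)\le-\eta$ for all $s\in[1,2]$. Then $\sup_u|P(T\le u\sigma)-\Phi(u)|\ge c\eta$ for every $\sigma>0$, with an absolute constant $c$.*

*Proof* Let $\chi$ be a smooth probability density supported in $[1,2]$, and put $\Psi(y)=\int\chi(s)\sin(sy)\,ds$. This is an odd Schwartz function, so its mean under $N(0,\sigma^2)$ is zero. Integration by parts gives

$$\eta\le|E\Psi(T)|\le\|\Psi'\|_1\sup_u|P(T\le u\sigma)-\Phi(u)|.\qquad\square$$

We now construct the sequence of Theorem 2.3. Let $\alpha_1,\alpha_2,\dots$ run through the rational numbers $\alpha\in[0,1]$ with $\alpha\beta<1-\beta$, taking each value infinitely often. Given an integer $n_j$, let $d_j$ and $K_j$ be the integer powers of two determined by

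$$16b_{n_j}\le d_j<32b_{n_j},\qquad\tfrac12d_j^{-\alpha_j}<K_j\le d_j^{-\alpha_j},$$

and put

$$\lambda_j=n_jd_j/3,\qquad\eta_j=2^{-j}K_j^{-1/2},\qquad\delta_j=\eta_j\lambda_j^{-1/2},\qquad q_j=\lceil\log^2n_j\rceil.$$

Starting from $n_0=2$ and $d_0=1$, choose $n_j>n_{j-1}$ so large that

$$d_j\le d_{j-1}/8,\qquad\lambda_j\ge n_{j-1}^4,\qquad\log n_j\ge2^j,\qquad\omega_{n_j}\le4^{-j},\tag{3.12}$$

$$q_jd_j+\lambda_j^{-1/2}\le\eta_j/j,\qquad(1-2^{-n_{j-1}})^{\lfloor q_j/n_{j-1}\rfloor}\le n_j^{-2}.\tag{3.13}$$

The first condition in (3.13) can be met because $\alpha_j\le1$ and $\alpha_j\beta<1-\beta$.

Let $\mathcal I_j$ consist of the $K_j$ open dyadic intervals of length $d_j$ that contain the points $(k+\frac13)/K_j$, $0\le k<K_j$. For $I\in\mathcal I_j$, let $H_I$ be the odd function that equals $1$ on the left half of $I$, equals $-1$ on its right half, and vanishes outside $I\cup(-I)$. A *past* is a sequence $z=(z_1,z_2,\dots)$, with the most recent value first. Define

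$$Z_I(z)=\lambda_j^{-1/2}\Big(\sum_{i=1}^{n_j}\mathbf 1_I(z_i)-\lambda_j\Big),\qquad W_I(z)=\cos Z_I(z)-\cos Z_I(-z),$$

$$h_j(y,z)=\delta_j\sum_{I\in\mathcal I_j}H_I(y)W_I(z),\qquad\pi(y|z)=f(y)\Big(1+\sum_{j\ge1}h_j(y,z)\Big).$$

By (3.12), $|h_j|\le2\delta_j\le2^{1-j}n_{j-1}^{-2}$. Hence $\pi(\cdot|z)$ is a probability density between $f/2$ and $3f/2$.

The next lemma uses square summability of the influence of the past, an idea due to Johansson and Öberg [17]. Gallesco and Takahashi [18] combine coupling with Pinsker's inequality in a similar way.

**Lemma 3.7** *There is a strictly stationary ϕ-mixing sequence $\{X_t,t\in\mathbb Z\}$ in which $X_t$ has conditional density $\pi(\cdot|z^t)$ given $z^t=(X_{t-1},X_{t-2},\dots)$. It has marginal density $f$, it satisfies* (A4), *and $EW_I(z^t)=0$ for all $I$.*

*Proof* Let $P_z$ be the law of $(X_1,X_2,\dots)$ generated by $\pi$ from the past $z$. We have

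$$\int h_j^2f\,dy\le4\delta_j^2K_j\cdot\frac{2d_j}3=\frac{8\cdot4^{-j}}{n_j}.$$

Functions $H_I$ from different levels are orthogonal in $L^2(f\,dy)$.

Suppose that $z$ and $z'$ agree in their first $n_m$ entries. Along a common continuation, the two values of $h_j$ at step $t$ can differ only if $j>m$ and $t\le n_j$. Bound each one-step relative entropy by the $\chi^2$ divergence, and use $\pi\ge f/2$. By the chain rule, the relative entropy of $P_z$ with respect to $P_{z'}$ is at most

$$\sum_{t\ge1}\ 2\sum_{j>m,\ n_j\ge t}\frac{32\cdot4^{-j}}{n_j}=\frac{64}3\,4^{-m}.$$

By Pinsker's inequality, $|P_z(B)-P_{z'}(B)|\le4\cdot2^{-m}$ for every event $B$.

For arbitrary $z,z'$, couple the two sequences by tossing a fair coin at each step. On heads they take a common value drawn from $f$. On tails each uses its own residual density $2\pi-f$. Let $\tau$ be the first time at which $n_m$ consecutive heads have occurred. Applying the preceding bound at time $\tau$ gives

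$$\gamma(k):=\sup_{z,z'}\ \sup_{B\in\mathcal F_k^\infty}|P_z(B)-P_{z'}(B)|\le P(\tau\ge k)+4\cdot2^{-m}.$$

Since $m$ is arbitrary, $\gamma(k)\to0$.

Let $Q_k^z$ be the law of $(X_k,X_{k+1},\dots)$ under $P_z$. Each $Q_{k+i}^z$ is a mixture of laws $Q_k^{z'}$. Thus $Q_k^z$ converges in total variation to a shift-invariant law $Q$ that does not depend on $z$. Take its two-sided extension. The kernel $\pi$ is a uniform limit of kernels depending on finitely many coordinates, so the conditional density property passes to the limit. It follows that $\phi(k)\le\gamma(k)$.

Finally, $\pi(-y|-z)=\pi(y|z)$, so $Q$ is invariant under a change of sign of the whole sequence. Since $W_I$ is odd, $EW_I(z^t)=0$, and the marginal density is $f$. The bound $\pi\le3f/2$ gives (A4). □

Let $G_j$ be the set of points that lie in some $I\in\mathcal I_j$ at distance at least $d_j/8$ from its endpoints and its midpoint.

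**Lemma 3.8** *For the sequence of Lemma* 3.7, *all large $j$, all $x\in G_j$ and all $\sigma>0$,*

$$\sup_u\big|P\big(\widehat f_{n_j}(x)-E\widehat f_{n_j}(x)\le u\sigma\big)-\Phi(u)\big|\ge c\eta_j.$$

*Proof* Drop the index $j$ from $n_j,d_j,\lambda_j,\eta_j,\delta_j,q_j$, and let $I\in\mathcal I_j$ contain $x$. All error terms refer to $j\to\infty$ and are uniform in the other variables.

*Step 1: a recursion.* For $t$ in a time interval of length at most $n$, let $u_t$ be real functions that vanish outside $I\cup(-I)$ and satisfy $|u_t|\le C\lambda^{-1/2}$. Put $u_t=0$ at other times. Let $T_t=\sum_{r\le t}u_r(X_r)$ and $a_t=Ee^{\mathrm iu_t(X_t)}$. We claim that

$$Ee^{\mathrm iT_t}=a_tEe^{\mathrm iT_{t-1}}+\delta\Big(\int(e^{\mathrm iu_t}-1)H_If\,dy\Big)E\big[e^{\mathrm iT_{t-1}}W_I(z^t)\big]+O(qd/n).\tag{3.14}$$

Condition on $z^t$, and note that $\int|e^{\mathrm iu_t}-1|f\,dy\le Cd\lambda^{-1/2}$. The density $f$ and level $j$ give the two main terms. The levels above $j$ contribute $O(dn^{-2})$. The levels below $j$ contribute $E[e^{\mathrm iT_{t-1}}\Gamma_t]$, where

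$$\Gamma_t=\int(e^{\mathrm iu_t(y)}-1)\sum_{k<j}h_k(y,z^t)f(y)\,dy,\qquad E\Gamma_t=0,\qquad|\Gamma_t|\le Cd\lambda^{-1/2}.$$

Label each observation by the dyadic interval of length $d_{j-1}/2$ in $[-1,1]$ that contains it, with one more label for the rest of the line. For $k\ge j$, the function $h_kf$ integrates to zero over each of these cells. Hence the law of the next label, given the entire past, depends only on the last $n_{j-1}$ labels. So does $\Gamma_t$.

Apply the coin coupling to this chain of labels, keeping two copies equal once their last $n_{j-1}$ labels agree. By (3.13),

$$|E(\Gamma_t\,|\,X_r,\ r<t-q)|\le2n^{-2}\|\Gamma_t\|_\infty.$$

Since $E|T_{t-1}-T_{t-q-1}|\le Cqd\lambda^{-1/2}$, we obtain

$$|E[e^{\mathrm iT_{t-1}}\Gamma_t]|\le Cd\lambda^{-1/2}(qd\lambda^{-1/2}+n^{-2})\le Cqd/n.$$

This proves (3.14).

The middle term of (3.14) is $O(\eta/n)$, and $qd=o(\eta)$. By Taylor's formula and (3.13),

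$$\log a_t=\mathrm iEu_t(X_t)-\tfrac12Eu_t^2(X_t)+O(d\lambda^{-3/2}+d^2\lambda^{-1}),\tag{3.15}$$

and the remainder is $o(\eta/n)$. Iterating (3.14) therefore gives

$$Ee^{\mathrm i(T_t-ET_t)}=\exp\Big\{-\frac12\sum_{r\le t}Eu_r^2(X_r)\Big\}+o(1).\tag{3.16}$$

*Step 2: the term of order $\eta$.* Write $g=g_{n,x}$ and $w=\theta^2+(1-\theta)^2$. The support of $g$ lies within $3b_n/2<d/8$ of $x$, so $H_I$ has a constant value $\varsigma\in\{-1,1\}$ on it. Also $Eg(X_1)=b_n/3$ and $Eg^2(X_1)=wb_n/3$.

For $s\in[1,2]$ take $u_t=u=sg/\sqrt{nwb_n/3}$, $1\le t\le n$. Then

$$Eu^2(X_1)=s^2/n,\qquad\mu:=Eu(X_1)=s\varrho\sqrt\lambda/n,\qquad\varrho:=\sqrt{b_n/(wd)}\in[32^{-1/2},8^{-1/2}].$$

Put $\bar T_t=T_t-t\mu$, $a=Ee^{\mathrm iu(X_1)}$ and $\bar a=ae^{-\mathrm i\mu}$. The integral in (3.14) equals $\varsigma(a-1)=\mathrm i\varsigma\mu(1+o(1))$. Hence

$$Ee^{\mathrm i\bar T_t}=\bar a\,Ee^{\mathrm i\bar T_{t-1}}+\frac{\mathrm i\varsigma s\varrho\eta}nE\big[e^{\mathrm i\bar T_{t-1}}W_I(z^t)\big]+o(\eta/n).\tag{3.17}$$

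Let $v=(t-1)/n$. The variables $\bar T_{t-1}\pm Z_I(z^t)$ and $\bar T_{t-1}\pm Z_I(-z^t)$ are centered sums over the times $t-n,\dots,t-1$, of the type covered by (3.16). Their sums of second moments are $s^2v+1\pm2s\varrho v$ and $s^2v+1$, respectively. Thus

$$E\big[e^{\mathrm i\bar T_{t-1}}W_I(z^t)\big]=e^{-(s^2v+1)/2}\{\cosh(s\varrho v)-1\}+o(1).$$

By (3.15), $\bar a^k=e^{-s^2k/(2n)}+o(\eta)$ for $0\le k\le n$. Solving (3.17) and passing from the Riemann sum to the integral, we get

$$Ee^{\mathrm i\bar T_n}=e^{-s^2/2}\Big[1+\mathrm i\varsigma\eta e^{-1/2}\{\sinh(s\varrho)-s\varrho\}\Big]+o(\eta).$$

Here $\bar T_n=sT$, where $T$ is a positive multiple of $\widehat f_n(x)-E\widehat f_n(x)$ that does not depend on $s$. Hence $\varsigma E\sin(sT)\ge c\eta$ on $[1,2]$, and Lemma 3.6 applies. □

The results of Section 2 now follow.

*Proof of Theorem* 2.1 Let $N$ be large, and put $\bar b=\max_{N/2\le n\le N}b_n\asymp b_N$ and $p=2M\bar b$. The density is bounded below on a neighborhood of $J$. Thus, for some $\kappa$ independent of $N$, all functions $g_{n,x}$ with $x\in J$ and $N/2\le n\le N$ belong to $\mathcal G$. Also $p\le\kappa/2$ and $L\le N/2$.

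By Lemma 3.4 and (3.1),

$$\Delta_n(x)\le C_0(nb_n)^{-1/2}+e(g_{n,x}),\qquad e(g):=C\Lambda_N\varepsilon(g)\log^2N.\tag{3.18}$$

By (3.5), every disjoint family satisfies

$$\sum_ke^2(g_k)\le CR_N^2.\tag{3.19}$$

Take a maximal $4\bar b$-separated subset $x_1,\dots,x_K$ of $\mathcal B_N(\delta)$. Then $K\le C/b_N\le N$. For each $x_k$, choose $n(k)\in[N/2,N]$ for which the inequality defining $\mathcal B_N(\delta)$ holds. The function $g_{n(k),x_k}$ is supported within $3\bar b/2$ of $x_k$, so these functions form a disjoint family. By (3.18) and (3.19), $K\delta^2\le CR_N^2$. By maximality, the intervals of length $8\bar b$ centered at the $x_k$ cover $\mathcal B_N(\delta)$.

For (2.1), take $N=n$ and let $J_k=J\cap[(k-\frac12)b_n,(k+\frac12)b_n)$. Choose any point $x_k$ in each nonempty $J_k$. The functions $g_{n,x_k}$ with $k$ even form a disjoint family, and so do those with $k$ odd. Hence

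$$\sum_k\sup_{x\in J_k}e^2(g_{n,x})\le CR_n^2.$$

Each $J_k$ has length at most $b_n$, so (2.1) follows from (3.18). □

*Proof of Corollary* 2.1 The set $\{f>0\}$ is a countable union of compact intervals $J$. Since $(nb_n)^{-1/2}=O(n^{-a})$, every point of $\mathcal E(a)\cap J$ lies in $\mathcal B_{2^j}(2^{-ja})$ for infinitely many $j$. This set is covered by at most $2^{2aj+o(j)}$ intervals of length $C2^{-\beta j}$. For $\alpha>2a/\beta$ the series $\sum_j2^{2aj+o(j)}2^{-\alpha\beta j}$ converges. So $\mathcal E(a)\cap J$ has zero $\alpha$-dimensional Hausdorff measure, which proves (2.2).

A set of dimension less than one is Lebesgue null. For (2.3), take $a=(1-\beta)/2$ if $\beta>1/2$. Otherwise let $a$ increase to $\beta/2$ along a sequence. □

*Proof of Theorem* 2.2 The normalizing variance of the sum is now $nV(1)$, and $|nV(1)/v_n-1|\le C\zeta(g)$. By (3.7) and (3.1), inequality (3.18) holds for $\Delta_n^*$ once $C\zeta(g)$ is added to $e(g)$. Under (A4), $Eg_{n,x}(X_1)g_{n,x}(X_{1+j})\le Cp^2$ for all $j\ge1$. Lemma 3.5 then shows that (3.19) remains true. The rest of the two preceding proofs is unchanged. □

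*Proof of Theorem* 2.3 Take the sequence of Lemma 3.7. By Lemma 3.8, for all large $j$,

$$\min\{\Delta_{n_j}(x),\Delta_{n_j}^*(x)\}\ge c2^{-j}K_j^{-1/2},\qquad x\in G_j.\tag{3.20}$$

(i) The upper bounds are given by Corollary 2.1 and Theorem 2.2. For the lower bounds, fix a rational $0<\alpha<\min\{1,2a/\beta\}$. Then $\alpha\beta<1-\beta$, so $\alpha_j=\alpha$ for infinitely many $j$. For these $j$, the right side of (3.20) is at least $cn_j^{-\alpha\beta/2}/\log n_j$. Thus a point that lies in infinitely many of the corresponding sets $G_j$ belongs to $\mathcal E(a)$.

We use the following bound from Falconer [19, Example 4.6]. Suppose that in a nested construction with closed intervals whose lengths tend to zero, each interval of generation $k-1$ contains at least $m_k\ge2$ intervals of generation $k$. Suppose also that these are separated by gaps of at least $\epsilon_k$, where $\epsilon_k$ is strictly decreasing. Then the limit set has Hausdorff dimension at least

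$$\liminf_{k\to\infty}\frac{\log(m_1\cdots m_{k-1})}{-\log(m_k\epsilon_k)}.$$

The set $G_j$ contains $K_j$ closed intervals of length $d_j/4$, placed with period $1/K_j$. Along a sufficiently sparse subsequence $j_k$ with $\alpha_{j_k}=\alpha$, they give such a construction with

$$m_k=d_{j_{k-1}}K_{j_k}/8,\qquad\epsilon_k=1/(2K_{j_k}),\qquad\log m_k\sim\alpha\log(1/d_{j_k}).$$

Since $m_k\epsilon_k=d_{j_{k-1}}/16$, the limit set has dimension at least $\alpha$. Let $\alpha$ increase to $\min\{1,2a/\beta\}$.

(ii) If $\beta<1/2$, then $\alpha_j=1$ infinitely often. For these $j$ we have $K_j=1/d_j$, and $G_j$ has Lebesgue measure $1/2$. Up to a null set, $G_j$ is determined by the two binary digits with place values $d_j/4$ and $d_j/8$. By (3.12), these sets are independent under Lebesgue measure on $[0,1]$. By the Borel-Cantelli lemma, almost every $x\in[0,1]$ lies in infinitely many of them. For $x\in G_j$, the right side of (3.20) is at least $c2^{-j}b_{n_j}^{1/2}\ge c2^j\omega_{n_j}b_{n_j}^{1/2}$.

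(iii) If $\alpha_j=0$, then $K_j=1$, and the only interval of $\mathcal I_j$ contains $1/3$. The distance from $1/3$ to the multiples of $d_j/2$ is $d_j/6$, so $1/3\in G_j$. The right side of (3.20) is then at least $c2^j\omega_{n_j}$. □
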